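# TRANSPARENT KERNELS FOR MINIMUM DISPARITY ESTIMATION: CONSTRUCTION, EFFICIENCY AND A CHARACTERIZATION OF THE NORMAL MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum disparity estimators that smooth data and model with one fixed kernel are fully efficient when the kernel is transparent, but such kernels have been known only for special models. We construct, on any sample space, an explicit bounded kernel that is transparent at any prescribed parameter value where the Fisher information is finite and nonsingular. Built at a histogram pilot estimate, it makes Hellinger-type disparity estimators efficient and robust with a bandwidth that does not depend on the sample size. This is proved for identifiable models with compact convex parameter sets, under Lipschitz and moment conditions on the score. The dependence on a parameter value cannot be removed in general. Among smooth positive elliptical models with unrestricted location and scatter, in dimension at least two, only the normal has a kernel that is transparent at all parameter values, even if arbitrary dominated Markov kernels are allowed. The same holds for smooth positive location-scale models on the line, except possibly when the log density is a polynomial of degree four or more.

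*Key words and phrases:* Disparity, elliptical models, Hellinger distance, model smoothing, robustness, efficiency, transparent kernels.

## 1. Introduction and overview

It has been known since Beran (1977) that fitting by Hellinger distance can be both robust and first order efficient. Tamura and Boos (1986), Simpson (1987) and Lindsay (1994) carried the idea to multivariate data, counts and general disparities. For continuous data the method needs a density estimate whose bandwidth shrinks at a suitable rate; see also Kuchibhotla and Basu (2015).

Basu and Lindsay (1994), hereafter BL, showed that the bandwidth may stay fixed if the model is smoothed as well. Full efficiency survives when the kernel is *transparent*, meaning that smoothing leaves the likelihood equations unchanged. The normal kernel has this property in the normal model. BL asked which other models have transparent kernels, and left the question open. Ghosh and Basu (2017) and Roy et al. (2026) extended the smoothed model theory to larger families of divergences. We know of no earlier general construction, and of no theorem that excludes all kernels for a given model.

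The answer depends on whether the kernel may involve a preliminary estimate, as the bandwidth does in Section 7.1 of BL.

- **If it may, a transparent kernel always exists.** Theorem 3.1 gives a formula for one at any parameter value with finite nonsingular information. Under the compactness, smoothness and moment conditions of Section 4, the resulting estimators are fully efficient with fixed smoothing. If the score has an envelope with $r$ moments, $r$ sufficiently large, replacing a vanishing fraction $\epsilon$ of the data adds an error of order at most $\epsilon^{1-1/r}$.
- **If it may not, the normal model is exceptional.** Among smooth positive elliptical location-scatter models in dimension at least two, no other has a transparent kernel (Theorem 5.1). The kernel is not assumed to be a convolution, smooth or bounded. Section 5 also treats univariate location-scale models and mixing proportions.

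Robust efficient estimators are available by other routes. These include one-step corrections (Beran (1981)), weighted likelihood equations (Markatou et al. (1998)), $\rho$-estimators (Baraud et al. (2017)) and disparities from a wider parametric fit (Hjort (2026)). The contribution here is to show that the fixed-kernel method itself reaches general models, and that a pilot estimate is in general necessary for this.

Some related ideas should be credited. Boos (1981) obtained efficiency by tailoring a distance to a location model. Transparency is a form of the linear regression property of exchangeable pairs (Stein (1986)). Classical examples of that property appear in Diaconis et al. (2008), and Stein kernels (Fathi (2019)) are its infinitesimal analogue. Lemma 5.1 parallels standard facts about Codazzi tensors (Derdziński and Shen (1983)).

Section 2 fixes the definitions, Section 3 constructs the kernel, and Section 4 studies the estimators. Section 5 contains the nonexistence theorems. Section 6 discusses open parameter sets, corrects an example of BL, and states what remains unsettled.

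## 2. Kernels and disparity measures

Let $m_\beta$, $\beta\in\Theta\subset\mathbb R^p$, be densities with respect to a $\sigma$-finite measure $dx$. Write $M_\beta$ for the distribution, $u_\beta=\nabla\ln m_\beta$ for the score, assumed to have mean zero, and $I(\beta)$ for the Fisher information.

A *kernel* is a jointly measurable function $k(y;x)\ge0$ with $\int k(y;x)dy=1$. Here $dy$ is a $\sigma$-finite measure on a second space, which need not be the sample space. Put
$$KP(y)=\int k(y;x)dP(x),\qquad Kg(y)=\int k(y;x)g(x)dx .$$
Let $X\sim M_\beta$, and given $X$ let $Y$ have density $k(\cdot\,;X)$. The score of the smoothed model and the estimating function of the smoothed likelihood are
$$\tilde u_\beta(Y)=E[u_\beta(X)\mid Y],\qquad u^*_\beta(X)=E[\tilde u_\beta(Y)\mid X].$$

DEFINITION. A kernel is *transparent at* $\beta$ if $u^*_\beta=C(\beta)u_\beta$ almost surely for a nonsingular matrix $C(\beta)$. It is *globally transparent* if this holds for every $\beta$.

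The definition in BL is the global one. Transparency at $\beta$ implies
$$E\tilde u_\beta\tilde u_\beta^T=Eu^*_\beta u_\beta^T=C(\beta)I(\beta). \tag{2.1}$$

Let $G$ be convex and three times continuously differentiable on $(-1,\infty)$, with $G(0)=G'(0)=0$ and $G''(0)=1$. The disparity and its residual adjustment function are
$$\rho(f,g)=\int G(f/g-1)\,g,\qquad A(\delta)=(1+\delta)G'(\delta)-G(\delta).$$
Equivalently, $\rho(f,g)=\int\Phi(\sqrt f,\sqrt g)$, where $\Phi(a,s)=s^2G(a^2/s^2-1)$ is extended to the axes by limits. With $\delta=a^2/s^2-1$,
$$\Phi_s=-2sA(\delta),\qquad \Phi_{ss}=4(1+\delta)A'(\delta)-2A(\delta). \tag{2.2}$$

DEFINITION. The disparity is of *Hellinger type* if $\Phi_{ss}$ is bounded.

Every blended weight Hellinger distance with $0<\alpha<1$ qualifies, since its $\Phi$ is a multiple of $(a^2-s^2)^2/\{\alpha a+(1-\alpha)s\}^2$. This includes the Hellinger distance itself. The negative exponential disparity, $G(\delta)=e^{-\delta}-1+\delta$, also qualifies.

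We write $\|\cdot\|$ for the $L^2$ norm, $H(f,g)=\|\sqrt f-\sqrt g\|$, and $\lesssim$ for inequality up to a constant factor.

LEMMA 2.1. *For a disparity of Hellinger type:*

(i) $H^2\lesssim\rho\lesssim H^2$.

(ii) $|A(\delta)|\lesssim|\sqrt{1+\delta}-1|$ *and* $|A(\delta)-\delta|\lesssim(\sqrt{1+\delta}-1)^2$.

(iii) *For $\delta,\delta'$ bounded away from $-1$ and $r\ge2$,* $|A(\delta)-A(\delta')|\lesssim|\delta-\delta'|^{1-1/r}$.

PROOF. Both $\Phi$ and $\Phi_s$ vanish at $s=a$, and $\Phi_{ss}$ is bounded. This gives the upper bound in (i) and the first bound in (ii). Convexity gives $G(\delta)\gtrsim\min(\delta^2,|\delta|)$, and hence the lower bound in (i). The second bound in (ii) follows from Taylor's theorem near zero and from the first bound elsewhere.

On the range in (iii), (2.2) gives $|A'(\delta)|\lesssim(1+\delta)^{-1/2}$. Thus $A$ is Hölder continuous with exponents $1$ and $1/2$, and so with every exponent between them. □

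## 3. A transparent kernel for a general model

Fix a parameter value $\gamma$ at which the information is finite and nonsingular. In this section $u=u_\gamma$ and $X\sim M_\gamma$.

Choose a finite partition $E_1,\ldots,E_N$ of the sample space into cells of positive probability, and let $j(x)$ be the index of the cell containing $x$. Put
$$\bar u(X)=E[u(X)\mid j(X)],\qquad J=E\bar u\bar u^T.$$
These are the score and information of the histogram. We require $J$ to be nonsingular. Such partitions exist because $u$ is an $L^2$ limit of simple functions.

Let $Z\in\mathbb R^p$ be independent of $X$, with a bounded density $\kappa$, mean zero, identity covariance and $|Z|\le R$. For a bandwidth $h\in(0,1)$ set
$$b=1-\sqrt{1-h^2},\qquad V=u(X)-b\bar u(X)+hJ^{1/2}Z .$$
The pair $(j(X),V)$ takes values $y=(j,t)\in\{1,\ldots,N\}\times\mathbb R^p$. Its conditional density given $X=x$ is
$$k^0(y;x)=\frac{1\{x\in E_j\}}{\det(hJ^{1/2})}\,\kappa\big(h^{-1}J^{-1/2}\{t-u(x)+b\bar u(x)\}\big). \tag{3.1}$$
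Let $q=K^0M_\gamma$ be its marginal density, and define
$$e(y)=E[V-u(X)\mid (j(X),V)=y],\qquad \Gamma(y;x)=\bar u(x)^TJ^{-1}e(y),$$
with $e=0$ where $q=0$.

The variable $V-u(X)$ is bounded even when the score is not. With $\alpha=\max|J^{-1/2}\bar u|$ we have $|\Gamma|\le\alpha(hR+b\alpha)$. Take any constant $B\ge2\alpha(hR+b\alpha)$ and put
$$k(y;x)=\frac{k^0(y;x)+q(y)\{B+\Gamma(y;x)\}}{1+B},\qquad c=(1+B)^{-2}. \tag{3.2}$$

LEMMA 3.1. $\int tq\,dy=0$, $\int eq\,dy=0$ *and* $\int te^Tq\,dy=bJ$.

PROOF. The first two integrals are $EV$ and $E(V-u)$, which vanish. Since $V-u=hJ^{1/2}Z-b\bar u$ and $Eu\bar u^T=J$, the third is
$$EV(V-u)^T=h^2J-b(1-b)J.$$
This equals $bJ$ because $h^2=2b-b^2$. □

THEOREM 3.1. *If $I(\gamma)$ is finite and nonsingular, then for every $h\in(0,1)$ formula (3.2) defines a bounded kernel that is transparent at $\gamma$. More precisely,*
$$k(y;x)\ge\frac{Bq(y)}{2(1+B)},\qquad KM_\gamma=q,\qquad \tilde u_\gamma(j,t)=\frac t{1+B},\qquad u^*_\gamma=c\,u_\gamma .$$

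PROOF. Boundedness and the lower bound follow from $|\Gamma|\le B/2$ and the boundedness of $\kappa$. Since $\int eq\,dy=0$, the kernel integrates to one. Since $E\bar u=0$, we have $KM_\gamma=q$.

The definition of $e$ gives $\int k^0u\,dM_\gamma=q(t-e)$. Also $\int\Gamma u\,dM_\gamma=E[u\bar u^T]J^{-1}e=e$. Therefore
$$\int ku\,dM_\gamma=\frac{q(t-e)+qe}{1+B}=\frac{qt}{1+B},$$
which identifies $\tilde u_\gamma$. Finally, by Lemma 3.1, for every $x$,
$$(1+B)\int t\,k(y;x)dy=u(x)-b\bar u(x)+bJJ^{-1}\bar u(x)=u(x).\qquad\square$$

The term $\Gamma$ makes the regression of the score on $t$ exactly linear. In doing so it disturbs the reverse regression by a multiple of $\bar u$, and the shift $-b\bar u$ cancels that disturbance. For a fixed partition $B$ may be taken of order $h$. The kernel is then within $O(h)$, in total variation, of the elementary smoother (3.1).

## 4. Efficiency and robustness of the estimators

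### 4.1 *Definition of the estimators*

We now build the kernel at an estimated parameter value.

CONDITION A. The set $\Theta$ is compact and convex. The model is identifiable, $m_\beta(x)$ is positive and continuously differentiable in $\beta$, and $I(\beta)$ is nonsingular. For some function $L\ge1$ and some $r\ge4$ with $r>p+2$,
$$|u_\beta|\le L,\qquad |u_\beta-u_\gamma|\le L|\beta-\gamma|,\qquad \sup_\beta E_\beta L^r<\infty .$$

No smoothness in $x$ is required, and the dimension of the sample space plays no part. Put $\xi_\beta=\sqrt{m_\beta}$ and $\Delta=\beta-\gamma$. Integration along the segment from $\gamma$ to $\beta$, with Minkowski's inequality, gives
$$\|\xi_\beta-\xi_\gamma(1+\tfrac12\Delta^Tu_\gamma)\|\lesssim|\Delta|^2,\quad \|L^{1/2}(\xi_\beta-\xi_\gamma)\|\lesssim|\Delta|,\quad \int L|u_\beta m_\beta-u_\gamma m_\gamma|\lesssim|\Delta|. \tag{4.1}$$

LEMMA 4.1. *Under Condition A there is a finite partition whose cell probabilities $\pi_j(\beta)$ are positive and satisfy $\sum_j|\pi_j(\beta)-\pi_j(\gamma)|\gtrsim|\beta-\gamma|$, and whose histogram information $J_\gamma$ is nonsingular for every $\gamma$.*

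PROOF. Consider all the functions $(m_\beta-m_\gamma)/|\beta-\gamma|$ with $\beta\ne\gamma$, and $v^Tu_\beta m_\beta$ with $|v|=1$. By (4.1) they form a compact subset $\mathcal F$ of $L^1$, and $0\notin\mathcal F$. Each member has a nonzero integral over some set, and by compactness finitely many sets suffice.

Take the partition that these sets generate, merging null cells into others. Then $\sum_j|\int_{E_j}g|$ has a positive minimum over $g\in\mathcal F$. Both assertions follow. □

Fix this partition, any $h\in(0,1)$, and a density $\kappa$ as in Section 3 with $\sqrt\kappa$ Lipschitz. A rescaled product of biweight kernels will do. By (4.1), $\bar u_\gamma$ and $J_\gamma^{\pm1/2}$ are bounded and Lipschitz in $\gamma$. In particular one constant $B$ serves for all $\gamma$. Write $K_\gamma$, $K^0_\gamma$ and $q_\gamma$ for the objects of Section 3.

For a probability measure $P$ define
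$$\gamma(P)\in\arg\min_\gamma\sum_j|P(E_j)-\pi_j(\gamma)|,\qquad T(P)\in\arg\min_\beta\rho\big(K_{\gamma(P)}P,\,K_{\gamma(P)}M_\beta\big). \tag{4.2}$$
Any global minimizers may be used, with outer probability understood if the choice is not measurable. Nothing in (4.2) depends on the sample size.

### 4.2 *Preliminary bounds*

The constants below are uniform over $\Theta$, and $\tilde u=t/(1+B)$.

LEMMA 4.2. (i) $H(K_\gamma M_\beta,K_\gamma M_{\beta'})\gtrsim|\beta-\beta'|$.

(ii) $\|\sqrt{K_\gamma M_{\gamma+\Delta}}-\sqrt{q_\gamma}\,(1+\tfrac12\Delta^T\tilde u)\|\lesssim|\Delta|^2$.

PROOF. (i) Let $\pi_j=\pi_j(\gamma)$ and $z_j=\{\pi_j(\beta)-\pi_j(\beta')\}/\pi_j$. Let $\Pi$ be the orthogonal projection in $L^2(\pi)$ onto the span of the components of $\bar u_\gamma$. The mean of $e$ given the cell is $-b\bar u_\gamma$. Hence
$$\int K_\gamma(m_\beta-m_{\beta'})(j,t)\,dt=\frac{\pi_j\,(z-b\Pi z)_j}{1+B}.$$
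The norm of $z-b\Pi z$ is at least $1-b$ times that of $z$, and the $\pi_j$ are bounded below. Now use Lemma 4.1 and $\|f-g\|_1\le2H(f,g)$.

(ii) The map $\xi\mapsto\{K_\gamma(\xi^2)\}^{1/2}$ is a contraction between $L^2$ spaces. So by (4.1) we may replace $\xi_{\gamma+\Delta}$ by $\xi_\gamma(1+W)$, where $W=\frac12\Delta^Tu_\gamma$. The image of this function is $\sqrt{q_\gamma}\,E[(1+W)^2\mid Y]^{1/2}$, and
$$0\le E[(1+W)^2\mid Y]^{1/2}-1-E[W\mid Y]\le\tfrac12E[W^2\mid Y].$$
Since $EW^4\lesssim|\Delta|^4$, the result follows. □

Let $P_n$ be the empirical distribution of $n$ independent observations from $M_{\beta_0}$. Put $\|g\|_*^2=\int(1+|t|)g^2dy$.

LEMMA 4.3. *Uniformly in $\gamma\in\Theta$,*
$$\|\sqrt{K_\gamma P_n}-\sqrt{q_\gamma}\|_*^2\le o_p(n^{-1/2})+O_p(1)|\gamma-\beta_0|^2 .$$

PROOF. Let $\tau=|\gamma-\beta_0|$. The function $(f,g)\mapsto(\sqrt f-\sqrt g)^2$ is homogeneous and subadditive. Thus (3.2) gives
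$$(\sqrt{K_\gamma P_n}-\sqrt{q_\gamma})^2\lesssim(\sqrt{K^0_\gamma P_n}-\sqrt{q_\gamma})^2+q_\gamma|P_n\bar u_\gamma|^2 .$$
Here $|P_n\bar u_\gamma|\lesssim\sum_j|P_n(E_j)-\pi_j(\gamma)|\lesssim O_p(n^{-1/2})+\tau$, so only the first term needs attention. We pass from $K^0_\gamma P_n$ to $q_\gamma$ through $K^0_{\beta_0}P_n$, $q_{\beta_0}$ and $K^0_\gamma M_{\beta_0}$.

By (3.1), $|\sqrt{k^0_\gamma}-\sqrt{k^0_{\beta_0}}|\lesssim\tau L(x)$. As a function of $y$, this difference is supported on a set of bounded volume on which $|t|\lesssim L(x)$. The triangle inequality in $L^2(P)$ therefore gives
$$\|\sqrt{K^0_\gamma P}-\sqrt{K^0_{\beta_0}P}\|_*^2\lesssim\tau^2\int L^3dP .$$
With $P=P_n$ and $P=M_{\beta_0}$ this covers the first and third steps. For the fourth, (4.1) gives
$$\|\sqrt{K^0_\gamma M_{\beta_0}}-\sqrt{q_\gamma}\|_*^2\lesssim\int L(\xi_{\beta_0}-\xi_\gamma)^2\lesssim\tau^2 .$$

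The second step uses the dominated convergence argument of Simpson (1987) and BL. The function $f=K^0_{\beta_0}P_n$ has mean $q=q_{\beta_0}$ and variance $\lesssim q/n$. Since $(\sqrt f-\sqrt q)^2\le\min\{(f-q)^2/q,|f-q|\}$,
$$n^{1/2}E(\sqrt f-\sqrt q)^2\lesssim\min(n^{-1/2},\sqrt q).$$
It remains to check that $(1+|t|)\sqrt q$ is integrable. By Cauchy–Schwarz, the square of its integral is at most
$$\int(1+|t|)^rq\,dy\int(1+|t|)^{2-r}dy,$$
which is finite because $r>p+2$. □

### 4.3 *Asymptotic distribution and the effect of contamination*

THEOREM 4.1. *Assume Condition A, and let $\rho$ be of Hellinger type.*

(i) *For all probability measures $P$ and all $\beta\in\Theta$,* $|T(P)-\beta|\lesssim H(P,M_\beta)$.

(ii) *Let $X_1,\ldots,X_n$ be a sample from $M_{\beta_0}$, with $\beta_0$ interior to $\Theta$. Replace at most $n\epsilon_n$ observations by arbitrary values, which may depend on the sample, where $\epsilon_n\to0$. Let $P_n'$ be the resulting empirical distribution. Then*
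$$T(P_n')-\beta_0=I(\beta_0)^{-1}\frac1n\sum_{i=1}^nu_{\beta_0}(X_i)+o_p(n^{-1/2})+O_p(\epsilon_n^{1-1/r}).$$

PROOF. (i) Let $K=K_{\gamma(P)}$. Lemma 2.1(i) and the definition of $T$ give $H(KP,KM_{T(P)})\lesssim H(KP,KM_\beta)$. By Lemma 4.2(i) and the triangle inequality,
$$|T(P)-\beta|\lesssim H(KP,KM_\beta)\le H(P,M_\beta). \tag{4.3}$$

(ii) Let $\gamma=\gamma(P_n')$. Lemma 4.1 gives $\tau:=|\gamma-\beta_0|=O_p(n^{-1/2}+\epsilon_n)$. Write
$$q=q_\gamma,\quad f=K_\gamma P_n,\quad f'=K_\gamma P_n',\quad \rho_n(\beta)=\rho(f',K_\gamma M_\beta),\quad I_0=I(\beta_0).$$
Then $\|f-f'\|_1\le2\epsilon_n$, so Lemma 4.3 gives $H_n:=H(f',q)=o_p(1)$. By (4.3), $\hat\Delta:=T(P_n')-\gamma=o_p(1)$.

*Expansion of the disparity.* The set $\{q=0\}$ contributes a constant to $\rho_n$. Elsewhere put $a=\sqrt{f'}$, $s=\sqrt q$ and $\zeta=\sqrt{K_\gamma M_{\gamma+\Delta}}-s$. The function $\Phi_{ss}$ is bounded, and is a Lipschitz function of $a/s$ near $1$, where it equals $4$. Taylor's theorem and (2.2) give
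$$\big|\Phi(a,s+\zeta)-\Phi(a,s)+2sA(f'/q-1)\zeta-2\zeta^2\big|\lesssim\zeta^2\min\{1,(|a-s|+|\zeta|)/s\}.$$
By Lemma 4.2(ii), $\zeta=\frac12s\Delta^T\tilde u$ up to an $L^2$ error of order $|\Delta|^2$. We also have $|sA(f'/q-1)|\lesssim|a-s|$, $\int|\tilde u|^4q\lesssim1$ and, by (2.1), $\int\tilde u\tilde u^Tq=cI(\gamma)$. Integrating and using Cauchy–Schwarz,
$$\rho_n(\gamma+\Delta)=\rho_n(\gamma)-S^T\Delta+\frac c2\Delta^TI(\gamma)\Delta+O\big((H_n+|\Delta|)|\Delta|^2\big), \tag{4.4}$$
where $S=\int A(f'/q-1)\,\tilde u\,q\,dy$.

*The linear term.* By Theorem 3.1, $f/q$ and $f'/q$ are bounded away from zero. Lemma 2.1(iii) and Hölder's inequality show that replacing $f'$ by $f$ changes $S$ by at most a constant times
$$\Big(\int|\tilde u|^rq\Big)^{1/r}\|f-f'\|_1^{1-1/r}\lesssim\epsilon_n^{1-1/r}.$$
By Lemma 2.1(ii), $|qA(f/q-1)-(f-q)|\lesssim(\sqrt f-\sqrt q)^2$, with the first product read as zero where $q=0$. Theorem 3.1 gives the exact identity $\int\tilde u(f-q)dy=cP_nu_\gamma$. Hence, by Lemma 4.3,
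$$S=cP_nu_\gamma+o_p(n^{-1/2})+O_p(\tau^2+\epsilon_n^{1-1/r}).$$

Since $E_\gamma u_\gamma=0$, (4.1) gives $E_{\beta_0}u_\gamma=-I_0(\gamma-\beta_0)+O(\tau^2)$. A class that is Lipschitz in a bounded Euclidean parameter, with a square integrable Lipschitz coefficient, has an asymptotically equicontinuous empirical process (van der Vaart (1998), Example 19.7 and Lemma 19.24). Thus $(P_n-M_{\beta_0})(u_\gamma-u_{\beta_0})=o_p(n^{-1/2})$. With $\Delta^*=(cI_0)^{-1}S$ we obtain
$$\gamma+\Delta^*=\beta_0+I_0^{-1}P_nu_{\beta_0}+o_p(n^{-1/2})+O_p(\epsilon_n^{1-1/r}). \tag{4.5}$$

*The minimizer.* For $\Delta=o_p(1)$, (4.4) can be written
$$\rho_n(\gamma+\Delta)=\text{constant}+\frac c2(\Delta-\Delta^*)^TI_0(\Delta-\Delta^*)+o_p(1)|\Delta|^2. \tag{4.6}$$
With probability tending to one, $\gamma+\Delta^*\in\Theta$. Comparing the values at $\hat\Delta$ and $\Delta^*$ then gives $|\hat\Delta-\Delta^*|=o_p(1)|\Delta^*|$. Since $\Delta^*=O_p(n^{-1/2}+\epsilon_n^{1-1/r})$, the result follows from (4.5). □

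COROLLARY 4.1. *In Theorem 4.1(ii) suppose that $\epsilon_n^{1-1/r}=o(n^{-1/2})$, as holds for uncontaminated data. Then, in distribution,*
$$n^{1/2}\{T(P_n')-\beta_0\}\to N(0,I(\beta_0)^{-1}),\qquad \frac{2n}c\{\rho_n(\beta_0)-\min_\beta\rho_n(\beta)\}\to\chi^2_p .$$

PROOF. Apply the central limit theorem, and evaluate (4.6) at $\beta_0-\gamma$ and $\hat\Delta$. □

## 5. Globally transparent kernels

### 5.1 *Two constraints on the kernel*

Until Subsection 5.4 the sample space is $\mathbb R^d$ with Lebesgue measure, and the model satisfies the following condition. The kernel is arbitrary.

CONDITION B. The set $\Theta$ is open and connected, and $m_\beta>0$ almost everywhere. The map $\beta\mapsto\sqrt{m_\beta}$ is continuously differentiable in $L^2$, and $I(\beta)$ is nonsingular. For each $\beta_0$ there is an open set $O\subset\mathbb R^d$ of full measure such that $\ell=\ln m_\beta(x)$ and its first two $\beta$-derivatives are jointly continuous near $O\times\{\beta_0\}$.

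For directions $v,w\in\mathbb R^p$ write $u_v=v^Tu_\beta$ and $\ell_{vw}=v^T(\nabla^2\ell)w$. Given a globally transparent kernel, put $D=C(\beta)^T$, so that $u_v^*=u_{Dv}$. By (2.1), $D$ is self-adjoint for the inner product $v^TI(\beta)w$ and has positive eigenvalues. If $Dv=\lambda v$, Jensen's inequality and (2.1) give
$$\lambda\|u_vm_\beta\|_1\le\|K(u_vm_\beta)\|_1\le(\lambda Eu_v^2)^{1/2}, \tag{5.1}$$
because the middle term is $E|\tilde u_v|$.

The first constraint arises because $u^*$, like $u$, is a gradient in $\beta$.

LEMMA 5.1. *Assume Condition B and let $k$ be globally transparent.*

(i) *If $v,w$ are eigenvectors of $D$ at $\beta_0$ with different eigenvalues, then $\ell_{vw}$ is a linear combination of the components of $u_{\beta_0}$.*

(ii) *Let $\mathcal N\subset\Theta$ be a connected smooth submanifold of dimension at least two. If $Dv=\lambda(\beta)v$ for every $\beta\in\mathcal N$ and every $v$ tangent to $\mathcal N$ at $\beta$, then $\lambda$ is constant on $\mathcal N$.*

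PROOF. Work near $\beta_0$. For continuous $\chi$ with compact support in $O$, let $F_\chi(\beta)=\int\chi\ell\,dx$. This is a $C^2$ function. Consider the differential form
$$\omega_\chi(v)=dF_\chi(Dv)=\int\chi u_v^*\,dx=\int\frac{K\chi}{Km_\beta}\,K(u_vm_\beta)\,dy .$$
Locally $|\chi|\lesssim m_\beta$, so the ratio is bounded. Both $m_\beta$ and $u_vm_\beta$ are continuous in $L^1$, so $\omega_\chi$ is continuous.

Take a small closed polygonal path in $\Theta$. For almost every $y$ with $K|\chi|(y)>0$, the function $Km_\beta(y)$ is absolutely continuous along the path and bounded away from zero. Fubini's theorem gives
$$\oint\omega_\chi=\int K\chi(y)\Big\{\oint d\ln Km_\beta(y)\Big\}dy=0 .$$
Hence locally $\omega_\chi=d\phi_\chi$ for a $C^1$ function $\phi_\chi$.

Since $I(\beta_0)$ is nonsingular, we can choose $\chi_1,\ldots,\chi_p$ so that $\theta_i=F_{\chi_i}$ are local coordinates. Write $\phi_i=\phi_{\chi_i}$. For any $\chi$ we have $dF_\chi=\sum_ig_i\,d\theta_i$ with $C^1$ coefficients $g_i$, and therefore $d\phi_\chi=\sum_ig_i\,d\phi_i$. Taking the exterior derivative in the sense of distributions gives
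$$\sum_idg_i\wedge d\phi_i=0 .$$
This holds pointwise, because all its terms are continuous.

The bilinear form
$$Q(v,w)=\sum_idg_i(v)\,d\theta_i(w)=\partial_v\partial_wF_\chi-\sum_ig_i\,\partial_v\partial_w\theta_i$$
is symmetric, and we have just shown that $Q(v,Dw)=Q(w,Dv)$. For the vectors in (i) this forces $Q(v,w)=0$. Define $v'$ by $d\theta_i(v')=\partial_v\partial_w\theta_i$ for all $i$. It does not depend on $\chi$, and $\int\chi\ell_{vw}=\int\chi u_{v'}$ for every $\chi$. This proves (i).

For (ii), some of the $\theta_i$, including say $\theta_1$ and $\theta_2$, are local coordinates on $\mathcal N$. There $d\phi_i=\lambda\,d\theta_i$. Thus $\phi_1$, and with it $\lambda$, is locally a function of $\theta_1$ alone. Likewise $\lambda$ is a function of $\theta_2$ alone. So $\lambda$ is locally constant. □

The second constraint is that a kernel cannot preserve detail at arbitrarily small scales. Write $g_{\mu,\sigma}(x)=\sigma^{-d}g((x-\mu)/\sigma)$.

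LEMMA 5.2. *If $g\in L^1(\mathbb R^d)$ and $\int g=0$, then every kernel satisfies $\inf_\mu\|Kg_{\mu,\sigma}\|_1\to0$ as $\sigma\to0$.*

PROOF. Since $\int g=0$,
$$\int_{|\mu|\le1}\|Kg_{\mu,\sigma}\|_1d\mu\le\int|g(z)|\Big\{\int\!\!\int_{|\mu|\le1}|k(y;\mu+\sigma z)-k(y;\mu)|\,d\mu\,dy\Big\}dz .$$
The term in braces is bounded. For each $z$ it tends to zero, by continuity of translation in $L^1$. Apply dominated convergence. □

COROLLARY 5.1. *Let a model satisfying Condition B have unrestricted location and scale parameters $\mu$ and $\sigma$, and possibly others. If a kernel is globally transparent, then $D$ has two different eigenvalues at some $\beta$. In particular no such kernel exists if, at every $\beta$, the first derivatives $\ell_i$ and second derivatives $\ell_{ij}$, $i\le j$, are linearly independent functions of $x$.*

PROOF. If $D$ were everywhere scalar, it would be a constant $\lambda>0$ by Lemma 5.1(ii). Let $f$ be a member of the model and $g=\partial_1f$. Applied to the direction $\sigma\,\partial/\partial\mu_1$, (5.1) gives $\lambda\|g\|_1\le\|Kg_{\mu,\sigma}\|_1$ for all $\mu,\sigma$. This contradicts Lemma 5.2. The last statement follows from Lemma 5.1(i). □

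### 5.2 *Multivariate location and scatter*

Consider the elliptical model
$$m_\beta(x)=(\det\Sigma)^{-1/2}\exp\Lambda(s,\eta),\qquad s=(x-\mu)^T\Sigma^{-1}(x-\mu). \tag{5.2}$$
Here $\mu$ ranges over $\mathbb R^d$ and $\Sigma$ over all positive definite matrices. The shape parameter $\eta$ is finite dimensional and may be absent. The function $\Lambda$ is $C^2$ for $s>0$.

THEOREM 5.1. *Let $d\ge2$ and let (5.2) satisfy Condition B. A globally transparent kernel exists if and only if the model is the multivariate normal.*

PROOF. For the normal model the normal kernel works (BL, Section 3.1). Conversely, suppose that a globally transparent kernel exists and that $\Lambda_{ss}(s_0,\eta)\ne0$ for some $s_0>0$ and some $\eta$. We hold this $\eta$ fixed and derive a contradiction. It will follow that $\Lambda$ is affine in $s$, which is normality.

*Step 1: the eigenvalues.* At any $(\mu,\Sigma)$ put $z=\Sigma^{-1/2}(x-\mu)$. The derivative of $s$ in a direction $v=(\dot\mu,\dot\Sigma,\dot\eta)$ is
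$$s_v=-2b_v^Tz-z^TS_vz,\qquad b_v=\Sigma^{-1/2}\dot\mu,\qquad S_v=\Sigma^{-1/2}\dot\Sigma\,\Sigma^{-1/2}.$$
On the sphere $|z|^2=s_0$, every score is a polynomial of degree at most two in $z$. So is $\ell_{vw}-\Lambda_{ss}s_vs_w$. By Lemma 5.1(i), the same is true of $s_vs_w$ whenever $v,w$ are eigenvectors with different eigenvalues.

The eigenvectors span all directions and $d\ge2$. Hence some eigenvector $v$ has $S_v$ not a multiple of the identity. Call its eigenvalue $\lambda$. On almost every great circle, $s_v$ is a trigonometric polynomial of degree exactly two.

Let $w$ be an eigenvector with a different eigenvalue. If $s_w$ were not constant on the sphere, it would have degree at least one on almost every great circle. Degrees add, so $s_vs_w$ would have degree at least three, which is impossible. Thus $b_w=0$ and $S_w$ is scalar, and $u_w$ is a function of $|z|$ alone.

A direction with $\dot\eta=0$ and $\operatorname{tr}(\Sigma^{-1}\dot\Sigma)=0$ has a score with mean zero on every sphere. It is therefore orthogonal to all such $w$, and lies in the eigenspace of $\lambda$. These directions are exactly those tangent to the connected manifold on which $\eta$ is fixed and $\det\Sigma=\sigma^{2d}$. By Lemma 5.1(ii), $\lambda$ has a constant value $\lambda(\sigma)>0$ on that manifold.

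*Step 2: small spherical distributions.* Let $f(z)=\exp\Lambda(|z|^2,\eta)$, $g=\partial_1f$ and $i=\int g^2/f$. Apply (5.1) at $\Sigma=\sigma^2\mathrm{Id}$ to the direction $\sigma\,\partial/\partial\mu_1$. For all $\mu$,
$$\lambda(\sigma)\|g\|_1\le\|Kg_{\mu,\sigma}\|_1\le\{i\lambda(\sigma)\}^{1/2}. \tag{5.3}$$
The first inequality and Lemma 5.2 show that $\lambda(\sigma)\to0$ as $\sigma\to0$.

*Step 3: thin distributions of unit determinant.* For $0<\epsilon<1$ let $f^\epsilon$ be the model density with $\mu=0$ and $\Sigma=\operatorname{diag}(\epsilon^2,\epsilon^{-2},1,\ldots,1)$. Put $g^\epsilon=\epsilon\,\partial_1f^\epsilon$. By (5.1),
$$\lambda(1)\|g\|_1\le\|Kg^\epsilon\|_1 .$$
Fix $\tau>0$ and let $\sigma=\tau\epsilon$. Moving the derivative across a convolution gives
$$g^\epsilon*f_{0,\sigma}=\tau^{-1}\int f^\epsilon(\mu)\,g_{\mu,\sigma}\,d\mu .$$
So (5.3) yields $\|K(g^\epsilon*f_{0,\sigma})\|_1\le\tau^{-1}\{i\lambda(\tau\epsilon)\}^{1/2}$.

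Let $\omega(a)=\sup_{|z|\le a}\|g(\cdot-z)-g\|_1$. The matrix $\sigma\Sigma^{-1/2}$ has norm $\tau$, so
$$\|g^\epsilon-g^\epsilon*f_{0,\sigma}\|_1\le\int f(z)\,\omega(\tau|z|)\,dz.$$
As $K$ is a contraction on $L^1$, these bounds combine to give
$$\lambda(1)\|g\|_1\le\int f(z)\,\omega(\tau|z|)\,dz+\tau^{-1}\{i\lambda(\tau\epsilon)\}^{1/2}.$$
Let $\epsilon\to0$ and then $\tau\to0$. We obtain $\lambda(1)=0$, a contradiction. □

For example, the multivariate $t$ model has no globally transparent kernel, whether or not its degrees of freedom are known.

### 5.3 *Univariate location and scale*

THEOREM 5.2. *Let $f$ be a positive, infinitely differentiable density on the line. Put $\psi=f'/f$ and suppose that $\int(1+z^2)\psi^2f<\infty$. If the location-scale model of $f$ has a globally transparent kernel, then $\ln f$ is a polynomial. In particular, if $\ln f(z)=o(z^4)$ in either tail, such a kernel exists exactly when $f$ is normal.*

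PROOF. Condition B holds. Write the model as $\alpha f(z)$ with $z=\alpha x+\theta$ and $\alpha>0$. The derivative of $z$ in a direction $v$ is an affine function $z_v=a_vz+b_v$, and
$$u_v=z_v\psi+a_v,\qquad \ell_{vw}=z_vz_w\psi'-a_va_w .$$
By Corollary 5.1 and Lemma 5.1(i), there are nonproportional $z_v,z_w$ and constants $a,b$ such that
$$z_vz_w\psi'=(a+bz)\psi+b+a_va_w .$$
The values of $a$ and $b$ may change under the substitutions below.

*Case $a_va_w=0$.* After a translation the equation is $z\psi'=(a+bz)\psi+b$. If $b\ne0$, a reflection makes $b<0$. Then, as $z\to\infty$,
$$\psi(z)=z^ae^{bz}\Big\{\text{constant}+b\int_1^zt^{-a-1}e^{-bt}dt\Big\}=-\frac1z+O(z^{-2}),$$
so $f$ is not integrable. Thus $b=0$, and $y=\psi^{(n)}$ satisfies $zy'=(a-n)y$. For $n>a$, continuity at zero forces $y=0$.

*Case $a_va_w\ne0$.* The quadratic $z_vz_w$ has two distinct real roots. After an affine substitution the equation is $(z^2-1)\psi'=(a+bz)\psi+\text{constant}$. Differentiating $n+1$ times, we find that $y=\psi^{(n)}$ satisfies
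$$(z^2-1)y''+\{(2n+2-b)z-a\}y'+(n+1)(n-b)y=0 .$$
Take $n$ large. At a positive maximum of $y$ on $[-1,1]$, whether interior or at an endpoint, the first two terms are nonnegative and the third is positive. This is impossible. The same applies to $-y$, so $y=0$ on $[-1,1]$.

In particular $y$ vanishes to infinite order at $1$. Put $Y=|y|+|y'|$. For fixed $z>1$, Gronwall's inequality gives a constant $N$ with
$$Y(z)\le Y(z_1)\{(z-1)/(z_1-1)\}^N,\qquad 1<z_1<z.$$
Letting $z_1\downarrow1$ gives $y(z)=0$. The argument for $z<-1$ is the same.

In both cases $\psi$ is a polynomial. Integrability makes the degree of $\ln f$ even, and the last statement follows. □

This excludes the Cauchy, Student and logistic location-scale models.

### 5.4 *Mixing proportions*

The preceding proofs use arbitrarily small scales. In some models no kernel works even on a short parameter interval.

PROPOSITION 5.1. *Let $m_\beta=(1+\beta U)m_0$, where $U$ is bounded and has mean zero under $m_0$. Suppose that the law of $U$ is nonatomic and gives positive probability to $(-\epsilon,0)$ and $(0,\epsilon)$ for every $\epsilon>0$. Then no kernel is transparent at all $\beta$ in a neighborhood of zero.*

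PROOF. Let $V=E_0[U\mid Y]$. Transparency says that
$$(1+\beta U)\,E[V/(1+\beta V)\mid X]=C(\beta)U .$$
The left side is a power series in $\beta$ that converges in $L^\infty$, so each coefficient is a multiple of $U$. Hence $E[V^j(U-V)\mid X]=\alpha_jU$ for $j\ge0$, with constants $\alpha_j$. It follows that
$$Q_j:=E[V^j(U-V)^2\mid X]=\alpha_jU^2-\alpha_{j+1}U .$$
Consider small $U$ of either sign. From $Q_0\ge0$ we get $\alpha_1=0$. From $|Q_1|\lesssim Q_0$ we then get $\alpha_2=0$. From $Q_2\ge0$ we get $Q_2=0$.

Thus $V\in\{0,U\}$ almost surely. For each $y$ the set $\{x:U(x)=V(y)\}$ is null, so $P(V=U)=0$ by Fubini's theorem. Therefore $V=0$ and $C(0)=0$, a contradiction. □

An example is the unknown proportion in a mixture of two known normal densities with different means. On compact subintervals of $(0,1)$ this model satisfies Condition A, so Theorem 4.1 applies to it.

## 6. Some further issues

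### 6.1 *Open parameter sets*

Suppose that $\Theta$ is open and that Condition A holds on each closed ball in it. Suppose also that some preliminary estimator is consistent under the contamination considered.

Take a locally finite sequence of closed balls in $\Theta$ whose concentric closed balls of half the radius still cover $\Theta$. Apply (4.2) on the first ball whose half-size ball contains the preliminary estimate. With probability tending to one, the selected ball is one of finitely many, each with $\beta_0$ in its interior. Theorem 4.1(ii) and Corollary 4.1 therefore remain true, with the constant $c$ of the selected ball.

### 6.2 *The gamma example*

Proposition 3.1(i) of BL states that gamma convolution is transparent for the gamma model with unknown shape. This needs correction. The score is $\ln x$ plus a constant. On the other hand $u^*(x)$ is $E\ln(x+Z)$ plus a constant, where $Z$ has a gamma distribution. The latter stays bounded as $x\downarrow0$, so it is not a nonzero multiple of the score. The model satisfies Condition A on compact intervals, and (3.2) supplies a kernel to use instead.

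### 6.3 *Limits of the results*

Section 5 does not classify all models with globally transparent kernels. In particular, Theorem 5.2 leaves open polynomial log densities of degree four or more, such as $f(z)\propto e^{-z^4}$.

The estimator (4.2) requires integration in $p$ dimensions, and its constants depend on the model and the partition. The partition and bandwidth do not affect its limiting distribution at the model. Their effect in small samples has not been studied here.
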